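# How Many Intermediate Nodes Does Two-Phase Routing Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-phase routing handles variable traffic by sending it through intermediate nodes in fixed proportions. Kodialam, Lakshman, Orlin, and Sengupta observed that maximum throughput solutions on provider topologies use few such nodes. We ask how many a topology needs, in the worst case over capacities and traffic bounds, to retain a given fraction of the maximum two-phase throughput. We assume symmetric link capacities and equal ingress and egress bounds. On every topology, treewidth plus one intermediate nodes retain one half, and no function of the treewidth guarantees more. On every planar topology, the number needed for a fixed fraction $1-\epsilon$ is proportional to the treewidth, with a factor polynomial in $1/\epsilon$. More generally, every proper minor-closed class has a sharp threshold $t/(2t-2)$, where $t\ge2$ is determined by the complete bipartite graphs in the class. For fixed fractions below the threshold, the number needed is proportional to the treewidth, and hence is $O(\sqrt n)$ on $n$ nodes. Above it, the worst case is $\Theta(n)$.**

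***Index Terms*—Graph minors, hose traffic model, middlebox placement, oblivious routing, treewidth, two-phase routing.**

## I. Introduction

A backbone network has to be configured before its traffic is known. Two-phase routing [13], [17] makes this possible when only the total ingress and egress traffic at each node is bounded. Every source spreads its traffic over intermediate nodes, or *hubs*, using one common set of split ratios. The hubs then forward the traffic to its destinations.

Kodialam, Lakshman, Orlin, and Sengupta [12] showed how to compute the split ratios that maximize throughput. On nine topologies with 8 to 57 nodes, their solutions used between one and seven hubs [12, Table III]. They noted that this matters in their applications, where each hub hosts an overlay server or a middlebox. Their formulation does not control the number of hubs, however, and we know of no earlier analysis of how it depends on the topology.

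In this paper, we determine its order for symmetric networks on any proper minor-closed class of topologies, for every fixed fraction of the maximum throughput other than one threshold value. The answer is governed by the treewidth and by the complete bipartite minors. A planar network retains 99% of its two-phase throughput with $O(\sqrt n)$ hubs, and with $O(1)$ hubs if its treewidth is bounded. If a single node is added to a planar network, any fixed fraction above 75% can require $\Omega(n)$ hubs.

The rule for choosing the hubs is simple. We view the optimal split ratios as node weights, and place hubs on a set that cuts the network into light pieces. The analysis rests on a property of the average distance function: with a suitable excluded minor, its deep local minima are few, whatever the size of the graph.

Section II formulates the problem. Section III gives the selection algorithm and its guarantees. Section IV gives lower bounds and the resulting classification. Section V discusses related work, and Section VI concludes. Proofs of the theorems are in the Appendix. We first fix some notation.

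### A. Notation

The topology is a connected undirected graph $G=(N,E)$ with $n\ge2$ nodes and treewidth $\operatorname{tw}(G)$. An edge $e$ stands for two opposite links, each of capacity $u_e\ge0$. Node $i$ has ingress and egress bounds $R_i=C_i\ge0$. An *instance* on $G$ is a choice of $u$ and $R$ with positive, finite maximum throughput. Scaling $R$ does not affect ratios of throughputs, so we take $\sum_iR_i=1$. For a vector $z$ on $N$, we write $z(A)=\sum_{i\in A}z_i$.

We denote complete and complete bipartite graphs by $K_r$ and $K_{t,h}$. A minor-closed class is *proper* if it omits some graph. For $t\ge2$, let
$$\gamma_t=\frac{t}{2t-2}.$$
Thus $\gamma_2=1$, $\gamma_3=3/4$, $\gamma_4=2/3$, and $\gamma_t$ decreases to $1/2$.

## II. Two-Phase Routing With Restricted Intermediate Nodes

### A. Path Flow Formulation

As in [12], we use unnormalized split ratios $y_k\ge0$, whose sum is the throughput. Phase 1 carries $y_kR_i$ from $i$ to $k$, and Phase 2 carries $y_kC_j$ from $k$ to $j$.

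By symmetry, reversing all paths and exchanging the phases preserves feasibility. After averaging a solution with its reversal, Phase 2 is the reverse of Phase 1. The load on either link of $e$ then equals the total Phase 1 flow on $e$ in both directions.

Let $\mathcal P_{ik}$ be the set of paths from $i$ to $k$. The maximum throughput with hubs restricted to $S\subseteq N$ is therefore
$$\lambda(S)=\max\sum_{k\in S}y_k$$
subject to $x,y\ge0$ and
$$\sum_{P\in\mathcal P_{ik}}x(P)=y_kR_i\quad\forall k\in S,\ i\ne k,\qquad\qquad \sum_{P\ni e}x(P)\le u_e\quad\forall e\in E.$$

The optimum computed in [12] is $\lambda^*=\lambda(N)$. For $0<\gamma\le1$, our object of study is
$$\kappa_\gamma(G)=\max_{\text{instances on }G}\ \min\{|S|:\lambda(S)\ge\gamma\lambda^*\}.$$

### B. Dual Formulation

For edge weights $w(e)\ge0$, let $d(i,k)$ be the shortest path distance, and let
$$V(k)=\sum_iR_i\,d(i,k)$$
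be the average distance to $k$. Linear programming duality gives
$$\lambda(S)=\min\Big\{\sum_eu_ew(e):\ w\ge0,\ \ V(k)\ge1\ \ \forall k\in S\Big\}.\tag{1}$$

Consider any two-phase routing with throughput $\lambda>0$ and normalized split ratios $\alpha_k=y_k/\lambda$. Summing its capacity constraints with weights $w(e)$ gives $\lambda\sum_k\alpha_kV(k)\le\sum_eu_ew(e)$. Hence optimal weights in (1) satisfy
$$V(k)\ge1\quad\forall k\in S,\qquad\qquad\sum_{k\in N}\alpha_kV(k)\le\frac{\lambda(S)}{\lambda}.\tag{2}$$

We will also use two consequences of the triangle inequality:
$$|V(a)-V(b)|\le d(a,b)\le V(a)+V(b).\tag{3}$$

## III. Selecting the Intermediate Nodes

For $0<\theta<1$, call $S$ a *$\theta$-separator for $\alpha$* if every component $Z$ of $G-S$ has $\alpha(Z)\le\theta$. The following procedure finds one by the standard greedy method. Its input includes $\theta$ and a rooted tree decomposition of width $\omega$.

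> **Algorithm SELECT-HUBS:**
>
> 1. Compute maximum throughput split ratios $\alpha$, with $\alpha(N)=1$.
> 2. Set $S\leftarrow\emptyset$ and $U\leftarrow N$.
> 3. **While** $\alpha(U)>\theta$: choose a lowest bag $B$ such that the set $W$ of nodes of $U$ appearing in or below $B$ has $\alpha(W)>\theta$. Set $S\leftarrow S\cup B$ and $U\leftarrow U\setminus W$.
> 4. Solve the linear program for $\lambda(S)$ and output its solution.

The procedure runs in polynomial time. Each iteration removes weight greater than $\theta$, so there are fewer than $1/\theta$ iterations. Thus $|S|\le(\omega+1)/\theta$, and $|S|\le\omega+1$ when $\theta=1/2$.

To see that $S$ is a $\theta$-separator, let $Z$ be a component of $G-S$. If $Z$ lies in the final set $U$, then $\alpha(Z)\le\theta$. Otherwise, consider the first iteration that removes a node of $Z$. Since $Z$ is connected and avoids $B$, all of it appears in the subtree of one child of $B$. The choice of $B$ gives $\alpha(Z)\le\theta$.

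The guarantees below apply to any two-phase routing with throughput $\lambda>0$ and normalized split ratios $\alpha$. Step 1 may therefore use the approximation scheme of [12], at the cost of its approximation factor.

**Theorem 1:** *On any topology, every $1/2$-separator $S$ for $\alpha$ has $\lambda(S)\ge\lambda/2$. Consequently,*
$$\kappa_{1/2}(G)\le\operatorname{tw}(G)+1.$$

Our main result shows that finer separators do better when a complete bipartite minor is excluded.

**Theorem 2:** *Let $t,h\ge2$, and suppose that $G$ has neither $K_{t+1,h}$ nor $K_{D+1}$ as a minor. There is a constant $c_0>0$, depending only on $t,h,D$, with the following property. For $0<\epsilon<1$ and $\theta=c_0\epsilon^{2t+D+3}$, every $\theta$-separator $S$ for $\alpha$ has*
$$\lambda(S)\ge(1-\epsilon)\gamma_t\lambda.$$
*Consequently, $\kappa_{(1-\epsilon)\gamma_t}(G)\le(\operatorname{tw}(G)+1)/\theta$.*

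If $G$ has no $K_{t+1,h}$ minor, one can always take $D=t+h$. For planar graphs, we take $t=2$, $h=3$, and $D=4$, and obtain
$$\kappa_{1-\epsilon}(G)=O\big(\operatorname{tw}(G)/\epsilon^{11}\big).$$

When $R_i=C_i$, the value $\lambda^*$ is at least half the throughput of the best traffic-dependent routing [14]. On planar networks, these hubs therefore achieve a throughput efficiency, in the sense of [12], of at least $(1-\epsilon)/2$.

Appendix A contains the proofs of Theorems 1 and 2.

## IV. Lower Bounds and Classification of Topologies

### A. Lower Bounds

The fraction $\gamma_t$, the linear dependence on treewidth, and a polynomial dependence on $1/\epsilon$ for $t=2$ are all unavoidable.

**Theorem 3:**

1. *For $t\ge3$, $h\ge1$, and $\gamma_t<\gamma\le1$, we have $\kappa_\gamma(K_{t,h})\ge h\,(\gamma-\gamma_t)/(1-\gamma_t)$.*
2. *If $G$ has the $q\times q$ grid as a minor, where $q\ge2$, then $\kappa_\gamma(G)\ge3\gamma q/8$.*
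3. *If $G$ is a ring with an odd number $n$ of nodes and $\gamma>1-1/n^2$, then $\kappa_\gamma(G)=n$.*

The proof is in Appendix B. Since $\operatorname{tw}(K_{t,h})\le t$ and $\gamma_t\to1/2$, part 1 shows that for $\gamma>1/2$ no function of the treewidth bounds $\kappa_\gamma$. Part 3 shows that even rings can need $\Omega(\epsilon^{-1/2})$ hubs for the fraction $1-\epsilon$, and all their nodes for exact optimality.

### B. The Threshold of a Class

Let $\mathcal G$ be a proper minor-closed class containing $K_2$. Let $t$ be the largest integer $t\ge3$ such that $K_{t,h}\in\mathcal G$ for all $h$, and let $t=2$ if there is none. This number is finite because $K_{t,t}$ has a $K_t$ minor.

**Corollary 1:** *Fix $\mathcal G$ and $0<\gamma\le1$. The constants below depend only on these.*

1. *If $\gamma<\gamma_t$, then $\kappa_\gamma(G)=\Theta(\operatorname{tw}(G))$ for every topology $G\in\mathcal G$. The maximum over topologies in $\mathcal G$ with at most $n$ nodes is $\Theta(1)$ if $\mathcal G$ omits some planar graph, and $\Theta(\sqrt n)$ otherwise.*
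2. *If $\gamma>\gamma_t$, this maximum is $\Theta(n)$.*

*Proof:* The class omits $K_{t+1,h}$ for some $h\ge2$, so Theorem 2 gives $\kappa_\gamma(G)=O(\operatorname{tw}(G))$ when $\gamma<\gamma_t$.

Demaine and Hajiaghayi [7] proved that, for some constant $c_{\mathcal G}$, every graph in $\mathcal G$ of treewidth at least $c_{\mathcal G}q$ has a $q\times q$ grid minor. Together with Theorem 3(2) and $\kappa_\gamma\ge1$, this gives $\kappa_\gamma(G)=\Omega(\operatorname{tw}(G))$. It also gives $\operatorname{tw}(G)=O(\sqrt n)$, an order that grids attain. If $\mathcal G$ omits a planar graph, it omits a grid, and so has bounded treewidth.

Part 2 follows from Theorem 3(1) applied to $K_{t,n-t}$. ∎

Table I lists some cases.

**TABLE I. Thresholds for classes of topologies**

| Class | Threshold | Worst-case hubs below it | Worst-case hubs above it |
|---|---|---|---|
| Planar, bounded treewidth | $1$ | $\Theta(1)$ | n/a |
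| Planar, or bounded genus | $1$ | $\Theta(\sqrt n)$ | n/a |
| Planar plus one node | $3/4$ | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| Treewidth at most $t$, for $t\ge3$ | $t/(2t-2)$ | $\Theta(1)$ | $\Theta(n)$ |
| No $K_r$ minor, for $r\ge5$ | $(r-2)/(2r-6)$ | $\Theta(\sqrt n)$ | $\Theta(n)$ |

### C. The Role of Symmetry

Suppose that the links are symmetric but $R\ne C$. Let $\lambda'$ denote throughput when both bounds at node $i$ are replaced by $R_i+C_i$, without rescaling. Monotonicity gives $\lambda'(S)\le\lambda(S)$, and averaging a routing with its reversal gives $\lambda(S)\le2\lambda'(S)$. Our upper bounds on the number of hubs therefore persist, with the guaranteed fraction halved.

For arbitrary directed networks, they fail. Take two ingress-only nodes, two egress-only nodes, and $h$ transit nodes. Place unit links from each ingress node to each transit node, and from each transit node to each egress node. Only transit nodes can be hubs, and each supports $1/h$ of the maximum throughput. The underlying graph has treewidth at most four.

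## V. Related Work

Two-phase routing descends from Valiant's scheme [16] and was developed for backbones in [13] and [17]. The closest earlier work is the empirical count in [12] and the selective load balancing of Shepherd and Winzer [15]. The latter views two-phase routing as a mixture of single-hub routings, and restricts it to inexpensive hubs when designing a network. When capacity can be bought at linear cost, one hub is optimal among single-path routings of symmetric hose traffic [8]. Here the capacities are given, which is what forces many hubs. Cohen and Nakibly [5] limit the number of hubs on each route, rather than the number in the network.

Routing through small separators is a familiar device in multicommodity flow; see, for example, [3]. Lemma 1 below combines Haussler's packing bound [9] with the known method for bounding the VC-dimension of balls by building a clique minor [2], [4], [10]. We claim no novelty for it.

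The repeated passage to a subfamily in Lemma 3 resembles the flatness argument of Bourneuf and Pilipczuk [1] for minor-free metrics. Kluk *et al.* [11] obtain polynomial bounds for configurations related to furthest neighbors in planar metrics. Small sets of candidate medians are known for a given planar metric [6]. In our setting, one set must serve all edge weights at once, because the weights in (1) are chosen after $S$.

## VI. Conclusion

For symmetric networks in a proper minor-closed class, treewidth determines the worst-case number of intermediate nodes up to a constant factor, for every fixed throughput fraction below $t/(2t-2)$. Above that fraction, a linear number can be necessary.

The constants in Theorem 2 are large, so it does not predict the particular counts observed in [12]. We have not classified the behavior exactly at the threshold. For planar networks, the best exponent of $1/\epsilon$ lies between $1/2$ and $11$ and remains open.

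## Appendix

### A. Proofs of Theorems 1 and 2

We establish three lemmas and then derive the theorems. Fix weights $w\ge0$. For each node $i$, fix a shortest path tree rooted at $i$, and let $P(i,a)$ be its path from $i$ to $a$. Intersections of paths refer to their node sets.

In Lemmas 1 and 3, $G$ satisfies the hypotheses of Theorem 2. For $0<\delta\le1/10$, put
$$Q=3(D+1)(22/\delta)^D,\qquad M=Q\,h\,(3/\delta^2)^{t+1}.$$

**Lemma 1:** *Any set $L$ of nodes with $V\le1$ can be partitioned into at most $Q$ classes so that any two nodes $a,b$ of one class satisfy*
$$\sum_lR_l\,|d(l,a)-d(l,b)|\le2\delta.\tag{4}$$

*Proof:* The pseudodimension of a family of functions is the largest number of point–threshold pairs $(l_j,z_j)$ for which the tests $g(l_j)\le z_j$ take all possible combinations of outcomes as $g$ ranges over the family. Haussler [9] proved the following. If a family of $[0,1]$-valued functions has pseudodimension at most $D$, and its members are pairwise more than $\eta$ apart in $L^1$ of a probability measure, then it has at most $\mathrm e(D+1)(2\mathrm e/\eta)^D$ members.

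Fix $a_0\in L$. For $a\in L$, define
$$g_a(l)=\tfrac14\big(d(l,a)-d(l,a_0)+2\big).$$
By (3), these functions take values in $[0,1]$. We show that their pseudodimension is at most $D$.

Otherwise, there are nodes $l_1,\dots,l_{D+1}$ and numbers $r_1,\dots,r_{D+1}$ with the following property. Writing $\phi_j(v)=d(l_j,v)-r_j$, every index set $J$ equals $\{j:\phi_j(a)\le0\}$ for some node $a$.

Assign each node $v$ to the cell $j$ that minimizes $\phi_j(v)$, breaking ties by the least index. Singleton sets $J$ show that no cell is empty. Along a shortest path from $v$ to $l_j$, the function $\phi_j$ decreases at least as much as any other $\phi_m$. Hence cell $j$ is connected and contains $l_j$.

Now let $a$ realize $J=\{j,j'\}$. If $v$ is on a shortest path from $a$ to $l_j$ and $m\notin J$, then
$$\phi_j(v)\le-d(a,v)<\phi_m(v).$$
The same holds with $j'$ in place of $j$. So a walk from $l_j$ through $a$ to $l_{j'}$ stays in cells $j$ and $j'$, and these cells are adjacent. The cells form a $K_{D+1}$ minor, a contradiction.

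Finally, choose a maximal subset of $L$ whose members are pairwise more than $\delta$ apart in the distance on the left of (4). Haussler's bound with $\eta=\delta/4$ shows that it has at most $Q$ members. Assign each node of $L$ to a member within distance $\delta$. ∎

**Lemma 2:** *Let $I,F\subseteq N$ each have at least two nodes. Suppose that*
$$P(i,a)\cap P(j,b)=\emptyset\quad\text{for all distinct }i,j\in I\text{ and distinct }a,b\in F.\tag{5}$$
*Then $G$ has a $K_{|I|,|F|}$ minor.*

*Proof:* Let $X_i$ be the set of nodes that lie on $P(i,a)$ for at least two choices of $a\in F$. It is a subtree containing the root $i$. For any $a\in F$, each node of $X_j$ lies on some $P(j,b)$ with $b\ne a$. By (5), $X_j$ therefore avoids $P(i,a)$ whenever $i\ne j$. In particular, the sets $X_j$ are pairwise disjoint and avoid $F$.

It follows that $P(i,a)\setminus X_i$ is a nonempty final segment of $P(i,a)$, and is adjacent to $X_i$. The set
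$$Y_a=\bigcup_{i\in I}\big(P(i,a)\setminus X_i\big)$$
is thus connected, disjoint from every $X_j$, and adjacent to every $X_j$.

For $a\ne b$, the segments $P(i,a)\setminus X_i$ and $P(j,b)\setminus X_j$ are disjoint. This follows from (5) if $i\ne j$, and from the definition of $X_i$ if $i=j$. So the sets $X_i$ and $Y_a$ are the branch sets of the required minor. ∎

The next lemma bounds the number of deep local minima of $V$.

**Lemma 3:** *For every $\tau>0$, fewer than $M$ components of the subgraph induced by*
$$\{v:V(v)\le(2-2/t+10\delta)\tau\}$$
*contain a node with $V\le\tau$.*

*Proof:* Scale the weights so that $\tau=1$. Suppose that there are at least $M$ such components, and choose a node with $V\le1$ from each. By Lemma 1, some set $F_0$ of at least $h(3/\delta^2)^{t+1}$ chosen nodes satisfies (4) pairwise. We will join two nodes of $F_0$ by a walk on which $V\le2-2/t+10\delta$, which is a contradiction.

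*Step 1: Choosing at most $t$ paths.* We maintain sets $I\subseteq N$ and $F\subseteq F_0$ that satisfy (5) and
$$|d(i,a)-d(i,b)|\le\delta\quad\forall i\in I,\ a,b\in F.\tag{6}$$
Initially, $I=\emptyset$ and $F=F_0$.

Say that $b\in F$ *captures* a node $l\in N$ if there are $i\in I$ and $c\in F\setminus\{b\}$ such that
$$|d(l,b)-d(l,c)|\le\delta\quad\text{and}\quad P(i,b)\cap P(l,c)\ne\emptyset.\tag{7}$$
When $|F|\ge2$, every $b\in F$ captures every $l\in I$, as we may take $i=l$.

Suppose that, for some $l$, at least $\delta|F|$ nodes of $F$ fail to capture $l$. By (3), $d(l,\cdot)$ varies by at most 2 on $F$. So these nodes contain a subset $F'$ of size at least $\delta^2|F|/3$ on which it varies by at most $\delta$. For distinct $b,c\in F'$ and $i\in I$, the failure of (7) gives $P(i,b)\cap P(l,c)=\emptyset$. We replace $(I,F)$ by $(I\cup\{l\},F')$, which preserves (5) and (6), and repeat.

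Throughout the first $t+1$ replacements we have $|F|\ge h\ge2$, so each one adds a new node to $I$. If $t+1$ replacements occurred, Lemma 2 would give a $K_{t+1,h}$ minor. The process therefore stops with $|I|\le t$.

At that point, every node $l$ is captured by more than $(1-\delta)|F|$ nodes of $F$. By averaging, some $b\in F$ captures a set $A$ with $R(A)\ge1-\delta$. Fix this $b$.

*Step 2: Moving from $b$ toward the captured nodes.* For each $l\in A$, choose witnesses $i$ and $c_l$ in (7), and a node $x_l\in P(i,b)\cap P(l,c_l)$. Let $A_i$ consist of the nodes $l$ with witness $i$. We discard the indices with $A_i=\emptyset$.

For $l\in A_i$, inequality (6) gives
$$d(i,x_l)+d(x_l,b)=d(i,b)\le d(i,c_l)+\delta\le d(i,x_l)+d(x_l,c_l)+\delta.$$
Similarly, (7) gives
$$d(l,x_l)+d(x_l,c_l)=d(l,c_l)\le d(l,b)+\delta\le d(l,x_l)+d(x_l,b)+\delta.$$
Hence
$$|d(x_l,b)-d(x_l,c_l)|\le\delta,\tag{8}$$
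and so
$$d(l,x_l)=d(l,c_l)-d(x_l,c_l)\le d(l,b)-d(x_l,b)+2\delta.$$

Among the nodes $x_l$ with $l\in A_i$, let $z_i$ be one nearest to $b$, and put $r_i=d(z_i,b)$. All these nodes lie on the shortest path $P(i,b)$, so $d(x_l,z_i)=d(x_l,b)-r_i$. Therefore
$$d(l,z_i)\le d(l,b)-r_i+2\delta\quad\forall l\in A_i.\tag{9}$$

*Step 3: Choosing a direction.* Put $p_i=R(A_i)$ and $p=\sum_ip_i\ge1-\delta$. The left side of (9) is nonnegative, so
$$\sum_ip_ir_i\le V(b)+2\delta\le1+2\delta.$$
We claim that some index $i$ satisfies
$$r_i\max\{1-2p_i,0\}\le1-2/t+4\delta.\tag{10}$$

This is immediate if some $p_i\ge1/2$. Otherwise, let $\mu=\min_ir_i(1-2p_i)$. The function $s/(1-2s)$ is convex on $[0,1/2)$ and vanishes at zero. Pad the $p_i$ with zeros to make $t$ terms. Jensen's inequality gives
$$1+2\delta\ \ge\ \mu\sum_i\frac{p_i}{1-2p_i}\ \ge\ \mu\,\frac{p}{1-2p/t}.$$
Since $\delta\le1/10$, we obtain
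$$\mu\le(1+2\delta)\Big(\frac1{1-\delta}-\frac2t\Big)\le1-\frac2t+4\delta,$$
which proves the claim.

*Step 4: The connecting walk.* Fix $i$ as in (10). Choose $l^*\in A_i$ with $x_{l^*}=z_i$, and put $c=c_{l^*}\ne b$. Walk from $b$ to $z_i$ along $P(i,b)$, and then from $z_i$ to $c$ along $P(l^*,c)$.

Let $v$ be a node of the first segment, and put $s=d(v,b)\le r_i$. For $l\in A_i$, inequality (9) gives $d(l,v)\le d(l,b)-s+2\delta$. For all other $l$, we have $d(l,v)\le d(l,b)+s$. By (10),
$$V(v)\le V(b)+s(1-2p_i)+2\delta\le2-2/t+6\delta.$$

Now let $v$ be a node of the second segment, and put $s=d(v,c)$. By (8), $s\le d(z_i,c)\le r_i+\delta$. For $l\in A_i$, inequality (9) gives
$$d(l,v)\le d(l,z_i)+d(z_i,c)-s\le d(l,b)-s+3\delta.$$
For all other $l$, we have $d(l,v)\le d(l,c)+s$. By (4), replacing $d(l,b)$ by $d(l,c)$ on $A_i$ changes the weighted sum by at most $2\delta$. Using (10) again,
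$$V(v)\le V(c)+5\delta+s(1-2p_i)\le2-2/t+10\delta.$$

Thus $b$ and $c$ lie in the same component, contrary to their choice. ∎

*Proof of Theorem 1:* Take weights satisfying (2). It suffices to show that $\sum_k\alpha_kV(k)\ge1/2$.

Let $a$ minimize $V$. We may assume that $V(a)<1/2$, so $a$ lies in a component $Z$ of $G-S$. For each $k\notin Z$, a shortest path from $a$ to $k$ contains a node $s\in S$. By (3),
$$2\le2V(s)\le V(a)+V(k)+d(a,k)\le2V(a)+2V(k).$$
So $V\ge1-V(a)>V(a)$ outside $Z$, and $V\ge V(a)$ inside $Z$. Since $\alpha(Z)\le1/2$, the $\alpha$-average of $V$ is at least $1/2$.

The bound on $\kappa_{1/2}$ follows by running SELECT-HUBS on a tree decomposition of minimum width. ∎

*Proof of Theorem 2:* Put $\delta=\epsilon/12$ and $\theta=\delta/(2M)$. This has the form $c_0\epsilon^{2t+D+3}$. Let $\gamma=(1-\epsilon)\gamma_t$, and suppose that $\lambda(S)<\gamma\lambda$. By (2), there are weights with $V\ge1$ on $S$ and $\sum_k\alpha_kV(k)<\gamma$.

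Put $\tau=(1+\delta)\gamma$. By Markov's inequality, the nodes with $V\le\tau$ have $\alpha$-weight at least $\delta/(1+\delta)>\delta/2$. Lemma 3 then gives a connected set $Z$ with $\alpha(Z)>\theta$ on which $V\le(2-2/t+10\delta)\tau$.

Since $S$ is a $\theta$-separator, it contains a node $s$ of $Z$. Using $2-2/t=1/\gamma_t$ and $\gamma_t\le1$, we get
$$1\le V(s)\le(1+10\delta)(1+\delta)(1-\epsilon)\le(1+12\delta)(1-\epsilon)=1-\epsilon^2,$$
a contradiction. The bound on the number of hubs again follows from SELECT-HUBS. ∎

### B. Proof of Theorem 3

*1) Complete Bipartite Graphs:* Give each edge of $K_{t,h}$ unit capacity. Put $R_i=1/t$ on the $t$ left nodes and $R_i=0$ on the $h$ right nodes. Setting $y_k=t$ at every right node and using direct edges shows that $\lambda^*\ge th$.

Given $S$, assign weight 1 to the edges at right nodes of $S$, and weight $\gamma_t$ to all other edges. Every right node of $S$ has $V\ge1$. Every left node has $V\ge2\gamma_t(t-1)/t=1$. By (1),
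$$\frac{\lambda(S)}{\lambda^*}\le\gamma_t+(1-\gamma_t)\frac{|S|}{h},$$
and the bound follows.

*2) Grid Minors:* We first show that $\kappa_\gamma(H)\le\kappa_\gamma(G)$ whenever the topology $H$ is a minor of $G$. Take an instance on $H$ with maximum throughput $\lambda^*$. Place each $R_i$ on one node of the corresponding branch set in $G$. Give one representative of each edge of $H$ the capacity of that edge. Give edges inside branch sets capacity $\lambda^*$, and all remaining edges capacity zero.

Every routing on $H$ lifts to $G$, since its total Phase 1 flow is at most $\lambda^*$. Conversely, every routing on $G$ contracts to a routing on $H$ with the same throughput and no more hubs. This proves the inequality.

It remains to treat the $q\times q$ grid. Use unit capacities and $R_i=1/q^2$. With equal split ratios, route along the source's row and then along the hub's column. Per unit of throughput, an edge between columns (or rows) $j$ and $j+1$ carries $2j(q-j)/q^3\le1/(2q)$. Thus $\lambda^*\ge2q$.

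In any routing, hub $k$ receives $y_k(1-1/q^2)$ over at most four edges, so $y_k\le16/3$. Throughput $\gamma\lambda^*$ therefore requires at least $3\gamma q/8$ hubs.

*3) Odd Rings:* Let $n=2q+1$, and label the nodes $0,\dots,2q$ in cyclic order. Use unit capacities and $R_i=1/n$. With equal split ratios and shortest paths, each edge carries $q(q+1)/n^2$ per unit of throughput. Thus $\lambda^*\ge4n^2/(n^2-1)$.

Suppose that $S$ omits a node, which by symmetry we take to be 0. Assign weight 1 to the two edges at node 0, weight 2 to the edge between $q$ and $q+1$, and weight 0 elsewhere. Every $k\ne0$ has $V(k)=(1+2q)/n=1$. By (1),
$$\lambda(S)\le4\le(1-1/n^2)\lambda^*.\qquad\blacksquare$$
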